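# Equilibria with Nonintegrable Speed: Sharp Convergence Thresholds for Gradient Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saoud recently proved that confined trajectories attracted to a moving equilibrium set converge to a point, provided that the equilibrium speed is integrable and the velocity is bounded by a multiple of the distance to the set. We determine how far the integrability assumption can be relaxed. We consider gradient systems that satisfy his frozen distance decay condition and whose vector fields are bounded in $C^k$, uniformly in time. For $k>1$, finite $p$-variation of the equilibrium sets in the localized Attouch–Wets distance guarantees convergence of all confined trajectories if and only if $p<2-1/k$. For $k>2$, it guarantees locally Lipschitz dependence of the limit on the initial point if and only if $p<2-2/k$. Between the two exponents the dependence is continuous, but its modulus can be arbitrarily bad. Both positive results follow from integral tests on the truncated variation of the sets, and both tests are optimal. For Lipschitz gradient fields, no unbounded majorant of the truncated variation guarantees convergence. The counterexamples are smooth and planar, and they cover both critical exponents.

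**Keywords:** Moving equilibrium sets; Nonisolated equilibria; Gradient systems; Attouch–Wets distance; Truncated variation; Endpoint map.

**MSC Classification:** 34D05, 34D20, 37C60, 26A45.

## 1 Introduction

When equilibria form a continuum, a trajectory may approach the equilibrium set and still drift along it forever. A standard way to exclude this is to show that the trajectory has finite length [2]. Saoud [14] carried this method over to systems $\dot x=f(t,x)$ whose zero sets $E(t)$ move. He assumes that each frozen field decreases the distance to its zero set at a fixed rate, and that $\|f(t,x)\|$ is bounded by a multiple of that distance. If the speed of the sets is integrable, every trajectory that stays where these conditions hold converges. He also shows by an example that the limit need not be a Lipschitz function of the initial point.

For tracking alone, [14] requires much less: it suffices that the local averages of the speed vanish. This leaves a wide range of motions for which trajectories approach $E(t)$, the sets have a limit, and convergence to a point is undecided. The length method is unavailable there, since a trajectory that follows a set of infinite variation may itself have infinite length.

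Earlier results on irregular motions use other structure. Convergence theorems for nonautonomous subgradient flows rely on convexity [1]. Sweeping processes driven by sets of unbounded variation are treated under interior-type conditions [4, 7, 13], which exclude manifolds of positive codimension. Drift along a fixed manifold of equilibria under noise is described in [8]. For equations driven by a path of finite $p$-variation, Young's inequality [16] gives a theory for $p<2$ [10], and Davie [5] found the sharp regularity requirements on the coefficients. Here the driving object is a set. Only its distance function is controlled in time, and the vector field may be merely measurable in $t$.

We treat gradient fields that are bounded in $C^k$ and satisfy the frozen decay condition. Motion is measured by the truncated variation $V_E(\varepsilon)$, which is the total variation of the sets after $\varepsilon$ has been subtracted from each increment. An integrable speed makes $V_E$ bounded. We obtain three results.

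First, if $k>1$ and
$$\int_0^1V_E(\varepsilon)\,\varepsilon^{-1/k}\,d\varepsilon<\infty,$$
then every trajectory confined to the interior of the region considered converges, and its limit depends continuously on the initial point.

Second, if $k>2$ and the same integral is finite with the weight $\varepsilon^{-2/k}$, this dependence is locally Lipschitz.

Third, neither test can be improved: every nonincreasing majorant of $V_E$ with a divergent integral admits a counterexample. Separate examples show that the two conclusions fail for finite $p$-variation at $p=2-1/k$ and $p=2-2/k$, respectively. For Lipschitz gradient fields, every unbounded nonincreasing majorant admits a counterexample. In this sense the hypothesis of [14] is optimal at that regularity, even for gradient systems.

The exponents have a simple origin. A $C^k$-bounded deformation of height $\varepsilon$ can have width $\varepsilon^{1/k}$, slope $\varepsilon^{1-1/k}$ and curvature $\varepsilon^{1-2/k}$. Combined with a normal oscillation of size $\varepsilon$, it moves a trajectory by $\varepsilon^{2-1/k}$ per cycle, or stretches nearby trajectories by a relative amount $\varepsilon^{2-2/k}$. Rectification of this kind is familiar from Taylor's swimming sheet [15] and from nonholonomic control [3]. Our critical examples combine it with the classical use of trigonometric sums to defeat Young's inequality at its endpoint [16].

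Section 2 states the assumptions. Section 3 develops the variation estimates and the geometry of the equilibrium sets. Section 4 proves the positive results, Section 5 constructs the examples, and Section 6 lists two remaining questions.

## 2 Notation and Framework

We use the setting of [14], without inputs. The Euclidean norm and the associated operator norms are written $\|\cdot\|$. The distance to a set is $\mathbf d(x,S)$, and the Hausdorff distance is $\mathbf d_H$.

For real $k\ge1$, write $k=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. By $C^k$ we mean $C^{m,\alpha}$, so that $k=1$ is the Lipschitz case. Since our examples are $C^\infty$, the results also hold with the classical meaning of $C^k$ for integer $k$.

Consider
$$\dot x=f(t,x),\qquad t\ge t_0,\quad x\in\mathbb R^n. \tag{P}$$
The field is measurable in $t$. On each compact set it is bounded and Lipschitz in $x$, with constants that are locally integrable in $t$. The sets $E(t)=\{x:f(t,x)=0\}$ are nonempty and closed. Along a solution we write $\mathbf d(t)=\mathbf d(x(t),E(t))$.

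Fix $R,r,\kappa,M>0$. The localized Attouch–Wets distance between two equilibrium sets is
$$\delta(s,t)=\sup_{\|z\|\le R}\bigl|\mathbf d(z,E(t))-\mathbf d(z,E(s))\bigr|\le \mathbf d_H(E(s),E(t)).$$
We assume that there is a locally integrable speed $v_{E,R}$ with
$$\delta(s,t)\le\int_s^tv_{E,R}(\tau)\,d\tau\qquad(s\le t). \tag{HD}$$

Two further conditions are imposed at all times outside a null set. We call these times *admissible*. The first is the frozen distance decay of [14]:
$$\limsup_{h\downarrow0}\frac{\mathbf d(x+hf(t,x),E(t))-\mathbf d(x,E(t))}{h}\le-\kappa\,\mathbf d(x,E(t)) \tag{FD}$$
whenever $\|x\|\le R$ and $0<\mathbf d(x,E(t))<r$. The second is *gradient regularity*:
$$f(t,\cdot)=-\nabla g_t,\qquad \|f(t,\cdot)\|_{C^k(\overline{\mathbb B}(0,R))}\le M. \tag{GR}$$

We use three facts from [14, Section 4.2].

- **(F1)** Condition (FD) holds at $x$ if some nearest point $e\in E(t)$ satisfies $\langle f(t,x),x-e\rangle\le-\kappa\|x-e\|^2$.
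- **(F2)** Under (FD), the frozen flow multiplies the distance to $E(t)$ by at most $e^{-\kappa\tau}$ in time $\tau$, as long as it stays in the ball and the tube.
- **(F3)** If (FD) holds on all of $\mathbb R^n$ and the sets have a Hausdorff speed tending to zero, then $\mathbf d(t)\to0$ along every global solution.

**Definition 2.1 (Confined solutions).** A solution is *confined* if it is global, $\limsup_{t\to\infty}\|x(t)\|<R$, and $\limsup_{t\to\infty}\mathbf d(t)<r$. The set of initial points of confined solutions is denoted by $\mathcal O$. The *endpoint map* sends $x(t_0)$ to $x_\infty=\lim_{t\to\infty} x(t)$, when this limit exists.

**Definition 2.2 (Truncated variation).** Let $D(s,t)\ge0$ be defined for $s\le t$ in an interval $I$. For $\varepsilon\ge0$ put
$$V_D(\varepsilon;I)=\sup\sum_i\bigl(D(s_i,t_i)-\varepsilon\bigr)_+ ,$$
where the supremum runs over finite families of nonoverlapping intervals $[s_i,t_i]\subset I$. We say that $D$ has *finite $p$-variation* if the sums $\sum_iD(s_i,t_i)^p$ are bounded. For a path $y$, these notions refer to $D(s,t)=\|y(t)-y(s)\|$. For the equilibrium sets they refer to $\delta$, and $V_E(\varepsilon)=V_\delta(\varepsilon;[t_0,\infty))$.

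For paths, truncated variation is the notion studied by Łochowski [9]. For $\ell\in\{1,2\}$ set
$$\theta_\ell=1-\ell/k,\qquad q_\ell=1+\theta_\ell=2-\ell/k .$$
When $k>\ell$, the corresponding *integral test* is
$$\int_0^1V_E(\varepsilon)\,\varepsilon^{-\ell/k}\,d\varepsilon<\infty. \tag{IT$_\ell$}$$

**Remark 2.3 (Speed and $p$-variation).** By (HD), $V_E\le\|v_{E,R}\|_{L^1}$. Since $(a-\varepsilon)_+\le a^p\varepsilon^{1-p}$ for $p\ge1$, finite $p$-variation gives $V_E(\varepsilon)=O(\varepsilon^{1-p})$. It therefore implies (IT$_\ell$) when $p<q_\ell$.

## 3 Truncated Variation and Equilibrium Geometry

This section prepares two tools. One is an endpoint form of Young's inequality. The other converts closeness of two equilibrium sets into closeness of their tangent spaces and curvatures.

### 3.1 Variation estimates

For $q>1$ define
$$[D]_{q,I}^q=\int_0^\infty V_D(\varepsilon;I)\,\varepsilon^{q-2}\,d\varepsilon,\qquad q'=\frac q{q-1}.$$
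We omit $I$ when it is clear. Since $V_E$ is nonincreasing and vanishes beyond $1+V_E(1)$, the test (IT$_\ell$) says that $[\delta]_{q_\ell,[t_0,\infty)}<\infty$.

**Lemma 3.1 (Elementary properties).**

1. $[D]_q$ is monotone and homogeneous in $D$, and $[D+D']_q^q\le2^{q-1}([D]_q^q+[D']_q^q)$. The quantity $[D]_{q,I}^q$ is superadditive in $I$.
2. For nonoverlapping intervals, $\sum_iD(s_i,t_i)^q\le q(q-1)[D]_q^q$.
3. $[D]_q^q\le V_D(0)(\sup D)^{q-1}/(q-1)$, and $[D]_{\tilde q}\le C_{q,\tilde q}[D]_q$ for $\tilde q\ge q$.
4. $[D^\theta]_{q/\theta}\le[D]_q^\theta$ for $0<\theta\le1$.
5. If $[D]_{q,[t_0,\infty)}<\infty$, then $[D]_{q,[a,\infty)}\to0$ as $a\to\infty$.

*Proof.* Part 1 follows from $V_{D+D'}(2\varepsilon)\le V_D(\varepsilon)+V_{D'}(\varepsilon)$ and the superadditivity of $V_D(\varepsilon;\cdot)$. Part 2 follows from
$$\int_0^\infty(a-\varepsilon)_+\varepsilon^{q-2}\,d\varepsilon=\frac{a^q}{q(q-1)}.$$
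For part 3, note that $V_D$ vanishes beyond $\sup D$, and that $\sup D\le C[D]_q$ by part 2. For part 4, concavity gives $V_{D^\theta}(\varepsilon^\theta)\le\varepsilon^{\theta-1}V_D(\varepsilon)$, and we change variables. Part 5 follows from superadditivity, because $[D]_{q,[t_0,a]}\uparrow[D]_{q,[t_0,\infty)}$. ∎

The next lemma is a version of the Young–Łochowski inequality [9, 16]. We include a proof of the form that we need.

**Lemma 3.2 (Young's inequality at conjugate exponents).** On a compact interval, let $G$ be continuous and matrix-valued, and let $y$ be absolutely continuous. Put
$$\Omega(s,t)=\Bigl\|\int_s^t\bigl(G(\tau)-G(s)\bigr)\dot y(\tau)\,d\tau\Bigr\|.$$
Then $V_\Omega(0)\le C_q[G]_{q'}[y]_q$.

*Proof.* We may assume $[G]_{q'}=[y]_q=1$. Fix $[s,t]$. For $j\in\mathbb Z$ let $a_j=2^{-j/q'}$ and $b_j=2^{-j/q}$. Starting from $s$, place a new division point whenever $G$ has moved by $a_j$, or $y$ by $b_j$, from its value at the previous one. The number $n_j$ of new points satisfies
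$$n_j\le \frac{2V_G(a_j/2;[s,t])}{a_j}+\frac{2V_y(b_j/2;[s,t])}{b_j}.$$

Let $G_j$ be the step function equal to the value of $G$ at the latest division point. Then $G_j\equiv G(s)$ for very negative $j$, and $G_j\to G$ uniformly as $j\to\infty$.

The difference $G_{j+1}-G_j$ vanishes on the first interval of the common refinement. There are at most $n_j+n_{j+1}$ other intervals. On each of them the difference is a constant of norm at most $2a_j$, and the increment of $y$ is at most $2b_j$. Hence
$$\Omega(s,t)\le4\sum_j2^{-j}(n_j+n_{j+1})\le C_q\bigl([G]_{q',[s,t]}^{q'}+[y]_{q,[s,t]}^q\bigr).$$
The last step compares sums with integrals, using the monotonicity of $V$. Superadditivity completes the proof. ∎

A trajectory lags behind the equilibrium set. The following lemma accounts for this.

**Lemma 3.3 (Removing a lag).** On a compact interval $I$, let $y$ be absolutely continuous and let $h\ge0$ be continuous. Suppose that $\|\dot y\|\le Lh$ almost everywhere and that
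$$\|y(t)-y(s)\|\le L\bigl(h(s)+h(t)\bigr)+D(s,t)\qquad(s<t).$$
Then $[y]_q^q\le C_{q,L}\bigl(\int_Ih^q+[D]_q^q\bigr)$.

*Proof.* Fix $\varepsilon>0$. In each interval of a nonoverlapping family, apply the increment bound between the first and last times at which $h\le\varepsilon$, if there are any. Apply the derivative bound on the rest of the interval. This gives
$$V_y\bigl((2L+1)\varepsilon\bigr)\le L\int_Ih\,\mathbf 1_{\{h>\varepsilon\}}+V_D(\varepsilon).$$
Multiply by $\varepsilon^{q-2}$ and integrate. ∎

### 3.2 Tangent spaces and curvature

From here to the end of Section 4, we assume (HD), (FD) and (GR) with $k>1$. Fix a margin $0<\mu<\min\{1,r/2\}$. Constants depend only on $n,k,M,\kappa,r,\mu$. Let
$$\Sigma=\{(t,e):t\text{ admissible},\ e\in E(t),\ \|e\|\le R-\mu\}.$$
For $(t,e)\in\Sigma$, let $A=\nabla^2g_t(e)$. Let $\Pi$ be the orthogonal projection onto $\ker A$, and put $Q=I-\Pi$.

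That an error bound forces a Morse–Bott structure is known for sets of minimizers [6, 12]. We derive a uniform version from (FD).

**Lemma 3.4 (Frozen geometry).** There are constants $\varrho,C>0$ such that the following hold for every $(t,e)\in\Sigma$.

1. Every nonzero eigenvalue of $A$ is at least $\kappa$.
2. For each unit vector $u\in\ker A$, there is a curve $\zeta:[-\varrho,\varrho]\to E(t)\cap\overline{\mathbb B}(e,\mu/4)$ with $\zeta(0)=e$, $\zeta'(0)=u$ and $\|\zeta-e\|_{C^k}\le C$.
3. If $k>2$, there is a unique symmetric bilinear map $B$ with values in $\operatorname{ran}A$ such that $AB[u,u']=D^2f(t,e)[\Pi u,\Pi u']$. It satisfies $\|B\|\le C$, and the curve in part 2 can be chosen with $\zeta''(0)=B[u,u]$. For $\|x-e\|\le\mu$ and unit vectors $u,u'$,
$$\bigl|\langle\nabla^2g_t(x)\Pi u,\Pi u'\rangle-\langle B[u,u'],f(t,x)\rangle\bigr|\le C\|x-e\|^{q_2}. \tag{1}$$

*Proof.* We suppress $t$.

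(1) For $e'\in E$ near $e$, Taylor's formula gives $A(e'-e)=o(\|e'-e\|)$. Hence $Q(e'-e)=o(\|e'-e\|)$. Let $u$ be a unit eigenvector with eigenvalue $\lambda\ne0$. The time-one frozen flow sends $e+hu$ to $e+h\exp(-\lambda)u+o(h)$, whose distance to $E$ is therefore $h\exp(-\lambda)+o(h)$. By (F2), this distance is at most $h\exp(-\kappa)$. Thus $\lambda\ge\kappa$.

(2) The distance function is 1-Lipschitz, so (FD) implies $\|f(x)\|\ge\kappa\,\mathbf d(x,E)$ near $e$. Let $\|x-e\|\le\varrho_1$, and let $e'\in E$ be nearest to $x$. Since $Df$ is $\theta_1$-Hölder,
$$f(x)=-A(x-e')+O\bigl(\varrho_1^{\theta_1}\|x-e'\|\bigr).$$
It follows that $\|\Pi f(x)\|\le C\varrho_1^{\theta_1}\|f(x)\|$. For a small constant $\varrho_1$, the equations $f(x)=0$ and $Qf(x)=0$ are thus equivalent on this ball.

By part 1, the implicit function theorem applies to $Qf$ with uniform constants. It gives a $C^k$-bounded map $\varphi$ from a ball of fixed radius in $\ker A$ to $\operatorname{ran}A$, with $\varphi(0)=0$, $D\varphi(0)=0$ and $e+u+\varphi(u)\in E$. Take $\zeta(\sigma)=e+\sigma u+\varphi(\sigma u)$.

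(3) Differentiating $f\circ\zeta=0$ twice gives $A\zeta''(0)=D^2f(e)[u,u]$, and $\zeta''(0)\in\operatorname{ran}A$. Polarization and part 1 give $B$ and its bound.

Put $z=x-e$. The tensor $D^3g$ is symmetric and $\theta_2$-Hölder, so
$$\langle\nabla^2g(x)\Pi u,\Pi u'\rangle=-\langle D^2f(e)[\Pi u,\Pi u'],z\rangle+O(\|z\|^{q_2})=-\langle B[u,u'],Az\rangle+O(\|z\|^{q_2}).$$
Since $f(x)=-Az+O(\|z\|^2)$, this proves (1). ∎

**Lemma 3.5 (Dependence on the set).** Let $(t,e),(s,e')\in\Sigma$, and put $\Delta=\delta(s,t)+\|e-e'\|$. Let primes denote the objects attached to $(s,e')$. Then
$$\|\Pi-\Pi'\|\le C\Delta^{\theta_1},\qquad\text{and, if }k>2,\qquad\|B-B'\|\le C\Delta^{\theta_2}.$$

*Proof.* We may assume that $\Delta$ is small. For a unit vector $u\in\ker A'$, let $\zeta$ be the corresponding curve in $E(s)$, and put $\chi=f(t,\zeta(\cdot))$. Every point of the curve lies within $\delta(s,t)$ of $E(t)$. Hence $\|\chi\|_\infty\le C\Delta$, while $\|\chi\|_{C^k}\le C$.

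For $0<h\le\varrho$, the Taylor polynomial of $\chi$ of degree $m$ is bounded by $C(\Delta+h^k)$ on $[-h,h]$. Its coefficients therefore satisfy $\|\chi^{(i)}(0)\|\le Ch^{-i}(\Delta+h^k)$. Optimizing in $h$ gives the Landau–Kolmogorov bound
$$\|\chi^{(i)}(0)\|\le C\Delta^{1-i/k}\qquad(1\le i\le m).$$

For $i=1$, this bound and the Hölder continuity of $Df(t,\cdot)$ give $\|Au\|\le C\Delta^{\theta_1}$. By Lemma 3.4(1), $\|Q\Pi'\|\le C\Delta^{\theta_1}$. The same holds for $Q'\Pi$ and its transpose $\Pi Q'$. Since $\Pi-\Pi'=\Pi Q'-Q\Pi'$, the first estimate follows.

If $k>2$, then
$$\chi''(0)=D^2f(t,e')[u,u]+Df(t,e')B'[u,u].$$
Replace $e'$ by $e$ in the derivatives, and $u$ by $\Pi u$ in the first term. The error is $O(\Delta^{\theta_2})$, so $\|A(B-B')[u,u]\|\le C\Delta^{\theta_2}$. Moreover, $\Pi B=0$ and $\Pi B'=(\Pi-\Pi')B'=O(\Delta^{\theta_1})$. By polarization, the second estimate holds on $\ker A'\times\ker A'$. It extends to all arguments because $B$ and $B'$ factor through $\Pi$ and $\Pi'$. ∎

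McShane's theorem [11] extends a real Lipschitz function from a subset of a pseudometric space to the whole space with the same constant. We apply it entrywise, with the pseudometrics $\Delta^{\theta_\ell}$, and then truncate. This gives bounded extensions $\widehat\Pi$ and, for $k>2$, $\widehat B$, defined on $[t_0,\infty)\times\mathbb R^n$. They satisfy the estimates of Lemma 3.5 everywhere, and they are continuous by (HD).

## 4 Tracking, Convergence, and the Endpoint Map

We first bound the tracking error in $L^q$. We then use Young's inequality to control the tangential motion of a solution, and finally that of its linearization. In this section $q$ denotes $q_1$, or either of $q_1,q_2$ when $k>2$.

### 4.1 Tracking and convergence

For $\|x\|\le R-\mu$ and admissible $t$, condition (GR) gives
$$\|f(t,x)\|\le C\,\mathbf d(x,E(t)). \tag{2}$$
Indeed, use the Lipschitz bound when the distance is at most $\mu$, and the supremum bound otherwise.

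**Lemma 4.1 (Integral tracking estimate).** If a solution satisfies $\|x(t)\|\le R-\mu$ and $\mathbf d(t)\le r-\mu$ on $I=[a,T]$, then
$$\int_I\mathbf d(t)^q\,dt\le C\bigl(\mathbf d(a)^q+[\delta]_{q,I}^q\bigr).$$

*Proof.* Let $K$ be a large constant, let $0<\varepsilon<\mu/K$, and put $h=K\varepsilon$. Let $d_t^h$ be the convolution of $\mathbf d(\cdot,E(t))$ with a standard mollifier of radius $h$. Apply (FD) at the points of differentiability of the distance and average. At admissible times with $\mathbf d(t)>h$, this gives
$$\langle\nabla d_t^h(x(t)),f(t,x(t))\rangle\le-\kappa\,\mathbf d(t)+Ch.$$
Also, $\|\nabla d_s^h(x(t))-\nabla d_t^h(x(t))\|\le C\delta(s,t)/h$.

Let $\tau_0=a$, and let $\tau_{i+1}$ be the first later time in $I$ with $\delta(\tau_i,\tau_{i+1})=\varepsilon$. The number $N$ of these later times satisfies $N\varepsilon\le2V_\delta(\varepsilon/2;I)$. Put $\rho(t)=d^h_{\tau_i}(x(t))$, where $\tau_i$ is the latest division time. Then $|\rho-\mathbf d|\le(K+1)\varepsilon$, and each jump of $\rho$ is at most $\varepsilon$. By (2),
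$$\dot\rho\le-\kappa\,\mathbf d+CK\varepsilon+C\,\mathbf d/K\qquad\text{a.e. on }\{\mathbf d>h\}.$$

Fix $K$ with $C/K\le\kappa/4$. There is then a constant $K_1\ge K+2$ such that $\dot\rho\le-\kappa\mathbf d/2$ almost everywhere on $\{\rho>K_1\varepsilon\}$. Put $K_2=K_1+K+1$. Integrating the derivative of $(\rho-K_1\varepsilon)_+$ and adding its jumps gives
$$\frac\kappa2\int_I\mathbf d\,\mathbf 1_{\{\mathbf d>K_2\varepsilon\}}\le(\mathbf d(a)-\varepsilon)_++2V_\delta(\varepsilon/2;I).$$
Multiply by $\varepsilon^{q-2}$ and integrate over $(0,\mu/K)$. Since $\mathbf d\le r$, the resulting left side is at least a constant times $\int_I\mathbf d^q$. ∎

**Proposition 4.2 (Confinement and displacement).** There are constants $\eta_0,C>0$ with the following property. Suppose that a solution satisfies
$$\|x(a)\|\le R-3\mu,\qquad \eta:=\mathbf d(a)+[\delta]_{q,[a,\infty)}\le\eta_0 .$$
Then it exists on $[a,\infty)$, where $\|x(t)\|\le R-2\mu$ and $\mathbf d(t)\le\mu$, and
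$$[x]_{q,[a,\infty)}+\|\mathbf d\|_{L^q(a,\infty)}+\sup_{t\ge a}\|x(t)-x(a)\|\le C\eta. \tag{3}$$
Moreover, $x(t)$ converges and $\mathbf d(t)\to0$.

*Proof.* Put $\theta=q-1\le\theta_1$. Let $\sigma\le\mu/3$ be a small constant, to be fixed below. Take $\eta_0$ so small that $\mathbf d(a)+\delta(s,t)\le\sigma$ for $s,t\ge a$.

Consider any interval $I=[a,T]$ on which $\|x(t)-x(a)\|\le\sigma$. There $\mathbf d\le2\sigma$, and Lemma 4.1 gives $\int_I\mathbf d^q\le C\eta^q$. Put
$$X=[x]_{q,I},\qquad P(t)=\widehat\Pi(t,x(t)).$$
By Lemma 3.1(3), $X<\infty$. The constants in Steps 1–3 do not depend on $\sigma$ or $T$.

*Step 1: normal increments.* Let $s<t$, with $s$ admissible. Let $e,e'\in E(s)$ be nearest to $x(s)$ and $x(t)$, respectively. Put $b=\mathbf d(s)+\mathbf d(t)+\delta(s,t)$. The vectors $x(t)-x(s)$ and $e'-e$ differ by at most $b$.

Take $A$ and $Q$ at $(s,e)$. Since $f(s,e)=f(s,e')=0$,
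$$\kappa\|Q(e'-e)\|\le\|A(e'-e)\|\le C\sigma^\theta\|e'-e\|.$$
Also $\|I-P(s)-Q\|\le C\sigma^\theta$. For small $\sigma$ we conclude that
$$\|x(t)-x(s)\|\le4b+2\Omega(s,t),\qquad\Omega(s,t):=\|P(s)(x(t)-x(s))\|. \tag{4}$$
By continuity, (4) holds for all $s<t$ in $I$.

*Step 2: tangential increments.* At a nearest point of $E(t)$ to $x(t)$, we have $\|\Pi f(t,x(t))\|\le C\mathbf d^{1+\theta}$ and $\|P-\Pi\|\le C\mathbf d^\theta$. With (2), this gives $\|P\dot x\|\le C\mathbf d^q$ almost everywhere.

Since $q'=q/\theta$, Lemmas 3.1 and 3.5 give $[P]_{q'}\le C(\eta+X)^\theta$. Write
$$P(s)(x(t)-x(s))=\int_s^tP\dot x-\int_s^t\bigl(P-P(s)\bigr)\dot x .$$
Lemma 3.2 now yields
$$V_\Omega(0)\le C\eta^q+C(\eta+X)^\theta X\le C(\eta^q+X^q).$$

*Step 3: absorption.* Since $\sup\Omega\le C\sigma$, Lemma 3.1(3) gives $[\Omega]_q^q\le C\sigma^\theta(\eta^q+X^q)$. By (2) and (4), Lemma 3.3 applies with $h=\mathbf d$. Thus
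$$X^q\le C\eta^q+C\sigma^\theta X^q.$$
Fix $\sigma$ with $C\sigma^\theta\le1/2$. Then $X\le C\eta$.

*Step 4: continuation.* By Lemma 3.1(2), $\|x(t)-x(a)\|\le C\eta$ on $I$. If $C\eta_0<\sigma$, the solution never reaches the boundary of $\overline{\mathbb B}(x(a),\sigma)$. It is therefore global, and letting $T\to\infty$ proves (3).

By Lemma 3.1(2) and (5), $x(t)$ is Cauchy as $t\to\infty$. So is $\mathbf d(t)$, because $|\mathbf d(t)-\mathbf d(s)|\le\|x(t)-x(s)\|+\delta(s,t)$. Its limit is zero since $\mathbf d\in L^q$. ∎

**Theorem 4.3 (Convergence without an integrable speed).** Assume (HD), (FD), (GR) with $k>1$, and (IT$_1$). Then every confined solution converges to a point $x_\infty$ with $\mathbf d(x_\infty,E(t))\to0$. For all large $t$,
$$\|x_\infty-x(t)\|\le C\bigl(\mathbf d(t)+[\delta]_{q_1,[t,\infty)}\bigr).$$
The set $\mathcal O$ is open, and the endpoint map is continuous on $\mathcal O$.

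*Proof.* Choose $\mu$ so that eventually $\|x(t)\|\le R-4\mu$ and $\mathbf d(t)\le r-\mu$. By Lemma 4.1, $\mathbf d\in L^{q_1}$. Together with Lemma 3.1(5), this gives arbitrarily late times $a$ at which $\eta\le\eta_0$. Proposition 4.2 proves convergence and $\mathbf d(t)\to0$. It then applies at every large time, which gives the estimate.

Fix a large $a$. The flow map from $t_0$ to $a$ is defined and Lipschitz near $x(t_0)$. Hence Proposition 4.2 applies at time $a$ to every nearby solution $\tilde x$, which is therefore confined. By (3),
$$\|\tilde x_\infty-x_\infty\|\le C\|\tilde x(a)-x(a)\|+C\eta.$$
Since $\eta\to0$ as $a\to\infty$, continuity follows. ∎

In terms of the speed, it is enough to have integrability against a vanishing weight.

**Corollary 4.4 (A weighted speed condition).** Assume (HD), (FD) and (GR) with $k>1$. Let $E_\infty$ be a nonempty closed set, and let $\omega(t)$ be its localized Attouch–Wets distance to $E(t)$. The conclusions of Theorem 4.3 hold if
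$$\int_{t_0}^\infty v_{E,R}(t)\,\omega(t)^{1-1/k}\,dt<\infty .$$

*Proof.* We have $\delta(s,t)\le\omega(s)+\omega(t)$. The splitting used in Lemma 3.3 gives $V_E(2\varepsilon)\le\int v_{E,R}\mathbf 1_{\{\omega>\varepsilon\}}$. Integrating against $\varepsilon^{-1/k}$ proves (IT$_1$). ∎

### 4.2 Lipschitz dependence of the limit

**Theorem 4.5 (Lipschitz endpoint map).** Assume (HD), (FD), (GR) with $k>2$, and (IT$_2$). Then the endpoint map is locally Lipschitz on $\mathcal O$.

*Proof.* Condition (IT$_2$) implies (IT$_1$), so Theorem 4.3 applies. Take $q=q_2$, and note that
$$q=2\theta_1<2<q'=q/\theta_2 .$$
Given a confined solution, choose a late time $a$ and a small ball around $x(a)$. Proposition 4.2 then applies to all solutions issued from this ball, with $\eta\le1$ as small as we wish.

Along any such solution, consider the variational equation
$$\dot w=-Hw,\qquad H(t)=\nabla^2g_t(x(t)),\qquad\|w(a)\|=1 .$$
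It suffices to prove that $\|w\|\le2$ on $[a,\infty)$. The flow maps from time $a$ are then 2-Lipschitz on the ball, and so is their limit. We work on an interval $I=[a,T]$ where $\|w\|\le2$, and put $W=[w]_{2,I}<\infty$.

*Step 1: pointwise estimates.* Let $P$ be as in Proposition 4.2. Define a function $h$ and a matrix $G$ by
$$h=\|w-Pw\|+\mathbf d^{\theta_1},\qquad \langle G(t)v,u\rangle=\bigl\langle\widehat B(t,x(t))[w(t),u],v\bigr\rangle .$$
Take $A,\Pi,Q,B$ at a nearest point of $E(t)$ to $x(t)$. Then
$$\|H-A\|\le C\mathbf d,\qquad\|P-\Pi\|\le C\mathbf d^{\theta_1},\qquad\|\widehat B(t,x(t))-B\|\le C\mathbf d^{\theta_2}.$$
In particular, $\|Qw\|\le Ch$, $h\le\|Qw\|+C\mathbf d^{\theta_1}$ and $\|\dot w\|\le Ch$.

By (1), $\Pi H\Pi w=G\dot x+O(\mathbf d^q)$. Also $\Pi HQw=O(\mathbf dh)$ and $\mathbf d^q\le\mathbf d^{\theta_1}h$. Therefore
$$\|\Pi Hw-G\dot x\|+\|P\dot w+G\dot x\|\le C\mathbf d^{\theta_1}h\qquad\text{a.e.} \tag{5}$$
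Lemmas 3.1 and 3.5, together with (3) and the boundedness of $w$ and $\widehat B$, give
$$[P]_2\le C\eta^{\theta_1},\qquad[G]_{q'}+[G^\top w]_{q'}\le C(1+W). \tag{6}$$

*Step 2: energy.* We have $\langle Hw,Qw\rangle\ge\kappa\|Qw\|^2-C\mathbf dh$. Combining this with (5) and the bound on $h$ gives
$$\frac12\frac d{dt}\|w\|^2+\frac\kappa4h^2\le-\langle G^\top w,\dot x\rangle+C\mathbf d^q .$$
Integrate, using Lemma 3.2, (3) and (6). We obtain
$$\|w(T)\|^2+\frac\kappa2\|h\|_{L^2(I)}^2\le1+C\eta(1+W). \tag{7}$$

*Step 3: increments of $w$.* The normal part satisfies
$$\|(I-P(s))(w(t)-w(s))\|\le h(s)+h(t)+2\|P(t)-P(s)\|.$$
The tangential part is
$$\begin{aligned}P(s)(w(t)-w(s))={}&-G(s)(x(t)-x(s))+\int_s^t(P\dot w+G\dot x)\\&-\int_s^t(P-P(s))\dot w-\int_s^t(G-G(s))\dot x .\end{aligned}$$
Let $\Omega(s,t)$ be the sum of the norms of the three integrals. For the first we use (5), Cauchy–Schwarz and (3). For the other two we use Lemma 3.2, with exponents $(2,2)$ and $(q',q)$. This gives
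$$[\Omega]_2\le V_\Omega(0)\le C\eta^{\theta_1}\bigl(\|h\|_{L^2}+W\bigr)+C\eta(1+W).$$
Since $[x]_2\le C\eta$, Lemma 3.3 yields
$$W\le C\|h\|_{L^2}+C\eta^{\theta_1}(1+W).$$

*Step 4: conclusion.* By (7), $\|h\|_{L^2}\le C(1+W)^{1/2}$. For small $\eta$, Step 3 therefore gives $W\le C$. Then (7) gives $\|w(T)\|^2\le1+C\eta<4$, so $\|w\|$ never reaches $2$. ∎

## 5 Examples and Sharpness

All examples lie in the plane and are deformations of the line $E_0=\mathbb R\times\{0\}$. We call (P) a *model system of class $k$* if it has the following properties:

- $f=-\nabla g_t$ is $C^\infty$ in $(t,x)$ and globally Lipschitz in $x$, uniformly in $t$.
- (GR) holds on every ball, and (FD) holds on all of $\mathbb R^2$ with $\kappa=1/2$.
- The sets have a Hausdorff speed $v_E(t)\to0$, and $\mathbf d_H(E(t),E_0)\to0$.

Such a system satisfies every hypothesis of the finite-length theorem of [14] on the field, except possibly the integrability of the speed. By (F3), $x_2(t)\to0$ along all its solutions. In this section variations are computed with $\mathbf d_H$, so the bounds hold for every $R$.

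### 5.1 A deformation with an explicit trajectory

Let $\ell\in\{1,2\}$ and $k>\ell$, or let $\ell=k=1$. Fix a smooth function $\psi$, supported in the open unit disc, with $\psi(\xi)=\xi_1^\ell/\ell$ for $\|\xi\|\le1/2$.

A *stroke* consists of the following data.

- Finitely many scales $\lambda_i\in(0,1]$, in geometric progression with ratio $2^{-1/(2k-\ell)}$. When $k=1$, only one scale is allowed.
- Smooth functions $z,\beta_i$ on an interval $[0,\tau_*]$, vanishing at both ends, with $|z|\le1$ and $|\beta_i|\le1$.

For a small constant $c\in(0,1/4]$, put
$$b=c\sum_i\lambda_i^{k-\ell}\beta_i,\qquad \Gamma(\tau)=-\int_0^\tau b\,dz .$$
We call $\Gamma(\tau_*)$ the *gain* of the stroke. Its *center* is $\gamma=(y+\Gamma,z)$ if $\ell=1$, where $y$ is any starting abscissa, and $\gamma=(0,z)$ if $\ell=2$.

Run the parameter through $[0,\tau_*]$ by a smooth nondecreasing function $\tau(t)$ that is constant near both ends. Dots denote derivatives in $t$. Define
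$$\phi_t(x)=c\sum_i\lambda_i^k\beta_i\,\psi\Bigl(\frac{x-\gamma}{\lambda_i}\Bigr),\qquad F_t(x)=x_2-z-\dot z-\phi_t(x),\qquad g_t=\tfrac12F_t^2 .$$

Dilating time makes $\sup|\dot z|$, $\int|\ddot z|\,dt$ and $\sup|\partial_tF|$ as small as we wish, without changing the gain. We always require $|\dot z|\le\min_i\lambda_i$ and a duration of at least $1$. In a sequence of strokes, we also make these three quantities at most $2^{-N}$ for the $N$th stroke. Since $F_t(x)=x_2$ near both ends, strokes concatenate smoothly.

**Lemma 5.1 (Properties of a stroke).** For sufficiently small $c=c(k)$, the following hold with constants depending only on $k$.

1. The field $f=-\nabla g_t$ is globally Lipschitz, its derivatives of orders $1,\dots,m$ are bounded, and $D^mf$ is $\alpha$-Hölder. Its zero set is $\{F_t=0\}$, and (FD) holds globally with $\kappa=1/2$.
2. The function $v_E=2\|\partial_tF_t\|_\infty$ is a Hausdorff speed. With $\Delta$ denoting increments between times $s$ and $t$,
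$$\mathbf d_H(E(s),E(t))\le2|\Delta z|+2|\Delta\dot z|+C\sum_i\lambda_i^k|\Delta\beta_i|+C\lambda_{\max}^{k-1}\|\Delta\gamma\|. \tag{8}$$
3. The center $\gamma$ is a solution. If $\ell=2$, the variational equation along it has the solution $(e^\Gamma,0)$.

*Proof.* (1) Put $\xi=x-\gamma$, and first let $k>\ell$. Geometric summation gives $\|D^j\phi\|\le Cc$ for $j\le m$. Since $m\ge\ell$, the derivatives of $\psi$ of order greater than $m$ are supported in an annulus. A bounded number of the rescaled annuli contain any given point, so
$$\|D^j\phi\|\le C\|\xi\|^{k-j}\qquad(j=m+1,\ m+2).$$

These derivatives vanish unless $\tfrac12\min_i\lambda_i\le\|\xi\|\le1$. There $|F|\le C\|\xi\|$, because $\phi(\gamma)=0$ and $|\dot z|\le\min_i\lambda_i$. Also, $F$ is bounded on the support of $\phi$. The Leibniz rule now gives
$$\|D^jg\|\le C\quad(2\le j\le m+1),\qquad\|D^{m+2}g\|\le C\|\xi\|^{\alpha-1}.$$
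The integral of $\|\xi\|^{\alpha-1}$ along a segment of length $L$ is at most $CL^\alpha$, which gives the Hölder bound. If $k=\ell=1$, then $\|D\phi\|\le Cc$ and $|F|\,\|D^2\phi\|\le Cc$, so $D^2g$ is bounded.

In all cases $\|\nabla F-(0,1)\|\le Cc$. Hence $f=-F\nabla F$ vanishes exactly where $F$ does. Let $e$ be a nearest zero to $x$, at distance $d$. Then $x-e=\pm d\nu$, with $\nu=\nabla F(e)/\|\nabla F(e)\|$. Since $\langle\nabla F,\nu\rangle\ge1-Cc$ everywhere, we have $\pm F(x)\ge(1-Cc)d$. Therefore
$$\langle f(t,x),x-e\rangle\le-(1-Cc)^2d^2,$$
and (F1) applies.

(2) Since $\partial_2F\ge1/2$, we have $\mathbf d_H(E(s),E(t))\le2\|F_t-F_s\|_\infty$. Both assertions follow.

(3) Near the center, $\phi=b\,\xi_1^\ell/\ell$, and $F(\gamma)=-\dot z$. If $\ell=1$, then $f(t,\gamma)=(-b\dot z,\dot z)=\dot\gamma$. If $\ell=2$, then $f(t,\gamma)=(0,\dot z)$ and $\nabla^2g_t(\gamma)=\operatorname{diag}(b\dot z,1)$. ∎

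We use two kinds of strokes. Put $q=q_\ell$, so that $kq=2k-\ell$.

**Cycles.** Take one scale $\lambda$, with $\tau_*=1$ and
$$z=\lambda^k\sin2\pi\tau,\qquad\beta=\pm\tfrac12(1-\cos2\pi\tau).$$
The gain is $\pm\frac{\pi c}2\lambda^{kq}$, and $|\Gamma|\le4c\lambda^{kq}$ throughout. Run the cycle so slowly that $\int|\ddot z|\le\lambda^k$. Then $\int v_E\le C_0\lambda^k$ for a constant $C_0\ge1$. We call $s=C_0\lambda^k$ the *size* of the cycle. Its gain is $\pm c_0s^q$, with $c_0>0$ fixed.

Any concatenation of cycles of sizes $s_i$ satisfies
$$V_E(\varepsilon)\le\sum_{s_i>\varepsilon}s_i . \tag{9}$$
Indeed, a cycle starts and ends at $E_0$, so it stays within $s_i/2$ of $E_0$. Hence the increment of the sets over a time interval is at most $\varepsilon$ plus the integral of $v_E$ over the parts of that interval occupied by cycles of size greater than $\varepsilon$. By (9) and Lemma 3.1(2), $\sum s_i^p<\infty$ implies finite $p$-variation for $p>1$. For $p=1$ this is immediate.

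**Lacunary strokes.** Let $k>\ell$, and let $J\ge N\ge1$ be integers. Take $\tau_*=2^{-N}$ and, for $J\le i<J+2^N$,
$$\lambda_i=2^{-i/(kq)},\quad\omega_i=2\pi2^i,\quad z=\sum_i2^{-i/q}\sin\omega_i\tau,\quad\beta_i=\pm\tfrac12(1-\cos\omega_i\tau),$$
with one common sign. We require $J$ to be so large that $|z|\le1$ and $2^N\lambda_J^{k-1}\le1$. Since $\lambda_i^{k-\ell}2^{-i/q}=2^{-i}$, orthogonality shows that the gain is $\pm\pi c/2$, whatever $N$ and $J$ are.

Because $q>1$,
$$\sum_i2^{-i/q}\min\{1,2^ih\}\le Ch^{1/q}\qquad(h>0).$$
Thus $|\Delta z|+\sum_i\lambda_i^k|\Delta\beta_i|\le Ch^{1/q}$ when $|\Delta\tau|=h$.

To estimate $\Delta\Gamma$, expand $(1-\cos\omega_i\tau)\cos\omega_j\tau$ into cosines. A constant term occurs only for $i=j$, and every nonzero frequency has modulus at least $\omega_j/2$. Hence
$$|\Delta\Gamma|\le C2^Nh+C\sum_{i,j}\lambda_i^{k-\ell}2^{-j/q}\min\{1,2^jh\}\le C2^Nh+Ch^{1/q}.$$
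In particular $|\Gamma|\le C$. By (8) and the choice of $J$,
$$\mathbf d_H(E(s),E(t))\le C|\tau(t)-\tau(s)|^{1/q}+2\int_s^t|\ddot z| . \tag{10}$$

Concatenate one such stroke for each $N\ge1$, and let $\tau$ denote the accumulated parameter. Each stroke begins and ends at $E_0$, so (10) holds for all $s<t$, with $2C$ in place of $C$. The total parameter length is $1$, and $\int|\ddot z|\le1$. The resulting family therefore has finite $q$-variation and converges to $E_0$, for any signs and any sufficiently large $J=J_N$.

### 5.2 Optimality of the tests and of the exponents

**Theorem 5.2 (Sharpness).** Let $\ell\in\{1,2\}$ and $k>\ell$. Impose either one of the following requirements.

- **(a)** $V_E\le\Upsilon$ on $(0,1]$, where $\Upsilon:(0,1]\to[0,\infty)$ is a prescribed nonincreasing function with $\int_0^1\Upsilon(\varepsilon)\varepsilon^{-\ell/k}\,d\varepsilon=\infty$.
- **(b)** The equilibrium sets have finite $(2-\ell/k)$-variation.

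There is a model system of class $k$ that meets the requirement and has the following property.

- If $\ell=1$, some bounded solution does not converge.
- If $\ell=2$, every solution converges, but the endpoint map is not Lipschitz in any neighborhood of the origin.

For $k=\ell=1$, the first conclusion holds with $V_E\le\Upsilon$ for every unbounded nonincreasing $\Upsilon:(0,1]\to[0,\infty)$.

*Proof.* *Step 1: a supply of strokes.* Under (b), use lacunary strokes. Under (a), and in the case $k=1$, put
$$U_0=0,\qquad U_j=2^{-j}\lfloor2^j\Upsilon(2^{-j})\rfloor\quad(j\ge1).$$
The numbers $n_j=2^j(U_j-U_{j-1})$ are nonnegative integers. Take a supply of $n_j$ cycles of size $2^{-j}$ for each $j$. By (9), any concatenation drawn from this supply has $V_E(\varepsilon)=0$ for $\varepsilon\ge1/2$, and
$$V_E(\varepsilon)\le U_j\le\Upsilon(\varepsilon)\qquad(2^{-j-1}\le\varepsilon<2^{-j}).$$

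The sum of the absolute gains is $c_0\sum_j(U_j-U_{j-1})2^{-j\theta_\ell}$. If $k>\ell$, it equals
$$c_0(1-2^{-\theta_\ell})\sum_jU_j2^{-j\theta_\ell},$$
which diverges by the hypothesis on $\Upsilon$. If $k=\ell=1$, it equals $c_0\lim U_j=\infty$. In every case, therefore, strokes with arbitrarily small scales provide infinite total gain.

*Step 2: nonconvergence.* Let $\ell=1$. Start the first center at the origin, and start each later center where the previous one ended. The centers then form one solution.

For lacunary strokes, alternate the signs. The solution is bounded and visits both $(0,0)$ and $(\pi c/2,0)$ at arbitrarily late times.

For cycles, use the supply in order of decreasing size. Take positive signs until the abscissa exceeds $1$, then negative signs until it is below $0$, and repeat. The solution is again bounded and does not converge.

*Step 3: loss of Lipschitz dependence.* Let $\ell=2$, and use only positive signs. The solution from the origin is $(0,z)$, with limit $0$.

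We proceed in stages. At stage $N$, append finitely many strokes so that the accumulated gain is at least $N$. By Lemma 5.1(3), there is $y_N\in(0,1/N)$ such that the solution from $(y_N,0)$ has abscissa at least $e^Ny_N/2$ at the end of the stage. In all later stages, use only scales smaller than $y_N/2$.

From then on, the first component of $f$ vanishes for $|x_1|\ge y_N/2$. The limit of this solution thus has abscissa at least $e^Ny_N/2$, and the endpoint map is not Lipschitz near the origin.

The same vanishing shows that the abscissa of any solution is either eventually constant or tends to zero. Since $x_2(t)\to0$, every solution converges. ∎

Above the second exponent, no quantitative form of continuity survives.

**Proposition 5.3 (No modulus of continuity).** Let $k\ge1$ and $p\ge1$, with $p>2-2/k$. Let $\varpi:(0,1]\to(0,\infty)$ tend to $0$ at $0$. There is a model system of class $k$, with equilibrium sets of finite $p$-variation, in which every solution converges and the endpoint map $\mathcal E$ satisfies
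$$\limsup_{y\downarrow0}\frac{\|\mathcal E(y,0)-\mathcal E(0,0)\|}{\varpi(y)}=\infty .$$

*Proof.* Put $y_0=1$, and choose $0<y_N<y_{N-1}/8$ with $N\varpi(y_N)\le y_{N-1}/8$. We use positive cycles with $\ell=1$.

In stage $N$, start the center at $(y_N,0)$. When its abscissa is $y$, apply a cycle of scale $y/4$. Stop as soon as a cycle ends with $y>y_{N-1}/8$.

During this stage, $\phi_t$ is supported in the strip $y_N/2\le x_1\le y_{N-1}/4$, and these strips are disjoint. Outside the current strip, curves of the form $(\text{constant},z)$ are solutions. Hence $\mathcal E(0,0)=0$, and the abscissa of the solution from $(y_N,0)$ changes only in stage $N$. Its final value exceeds $N\varpi(y_N)$. All solutions converge, as in Step 3 above.

Each interval $[2^{-j},2^{1-j})$ contains starting abscissas of cycles from at most one stage. Such a cycle advances the center by at least a constant times $2^{-j(2k-1)}$. There are therefore at most $C2^{j(2k-2)}$ of them, each of size at most $C2^{-jk}$. Thus
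$$\sum_is_i^p\le C\sum_j2^{j(2k-2-kp)}<\infty. \qquad ∎$$

For $k<2$, Proposition 5.3 includes $p=1$. So even with an integrable speed, the endpoint map of such a gradient system obeys no general modulus of continuity.

**Corollary 5.4 (The two thresholds).** Let $n\ge2$ and $p\ge1$. Consider all systems in $\mathbb R^n$ that satisfy (HD), (FD) and (GR), for some $R,r,\kappa,M$, and whose equilibrium sets have finite $p$-variation.

1. For $k>1$, every confined solution of every such system converges if and only if $p<2-1/k$.
2. For $k>2$, the endpoint map of every such system is defined and locally Lipschitz on $\mathcal O$ if and only if $p<2-2/k$.

*Proof.* Sufficiency follows from Remark 2.3 and Theorems 4.3 and 4.5. For necessity, take the examples of Theorem 5.2(b) with $R$ large, and add coordinates on which the potential does not depend. Finite $q_\ell$-variation implies finite $p$-variation for every $p\ge q_\ell$. ∎

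**Remark 5.5 (The weight in Corollary 4.4).** Cycles with $\ell=1$ and sizes $s_i=i^{-1/q_1}$ have infinite total gain, so they produce a bounded nonconvergent solution. With $E_\infty=E_0$, they satisfy
$$\int v_E\,\omega^\theta\le\sum_is_i^{1+\theta}<\infty\qquad\text{for every }\theta>1-1/k .$$
The exponent in Corollary 4.4 is therefore optimal.

**Remark 5.6 (The role of the gradient structure).** Smoothness alone does not suffice. The affine field
$$f(t,x)=-(x_2-z-\dot z)\,(-\beta,1)$$
has horizontal lines as equilibrium sets and satisfies (FD) with $\kappa=1$. In the $i$th cycle, run slowly, take $z=i^{-1}\sin2\pi\tau$ and $\beta=\pm\frac12(1-\cos2\pi\tau)$. The sets have finite $p$-variation for every $p>1$. A solution with $x_2=z$ moves by $\pm\pi/(2i)$ in that cycle, so suitable signs make it bounded and nonconvergent.

## 6 Conclusion

For gradient systems with frozen distance decay, the admissible roughness of the equilibrium motion is determined by the spatial regularity of the field. At Lipschitz regularity, no unbounded majorant of the truncated variation can replace the integrable speed of [14]. With a uniform $C^k$ bound, $k>1$, confined trajectories converge for variation exponents below $2-1/k$. For $k>2$, their limits depend in a locally Lipschitz way on the initial point below $2-2/k$. Each conclusion can fail at its critical exponent.

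Two questions are not settled here. One is whether higher derivatives of the endpoint map are governed by the exponents $2-\ell/k$ with $\ell\ge3$. The other is the exact integral test for uniformly analytic potentials, for which Theorem 4.3 already covers every $p<2$.

## References

[1] H. Attouch, A. Cabot, M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. *Trans. Amer. Math. Soc.* 370 (2018), 755–790.

[2] S. P. Bhat, D. S. Bernstein, Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria. *Math. Control Signals Systems* 22 (2010), 155–184.

[3] R. W. Brockett, On the rectification of vibratory motion. *Sensors and Actuators* 20 (1989), 91–96.

[4] C. Castaing, N. Marie, P. Raynaud de Fitte, Sweeping processes perturbed by rough signals. arXiv:1702.06495.

[5] A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation. *Appl. Math. Res. Express* (2008), abm009.

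[6] P. M. N. Feehan, On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half. arXiv:1803.11319.

[7] J. G. Garrido, N. Kazi-Tani, E. Vilches, Stochastic perturbation of sweeping processes driven by continuous uniformly prox-regular moving sets. arXiv:2601.11445.

[8] G. S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19 (1991), 1587–1628.

[9] R. M. Łochowski, A new inequality for the Riemann–Stieltjes integrals driven by irregular signals in Banach spaces. *J. Inequal. Appl.* (2018).

[10] T. Lyons, Differential equations driven by rough signals (I): an extension of an inequality of L. C. Young. *Math. Res. Lett.* 1 (1994), 451–464.

[11] E. J. McShane, Extension of range of functions. *Bull. Amer. Math. Soc.* 40 (1934), 837–842.

[12] Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

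[13] V. Recupero, F. Stra, Excess-continuous prox-regular sweeping processes. arXiv:2507.21646.

[14] H. Saoud, Equilibria in motion: stability, tracking, and convergence. arXiv:2606.28422.

[15] G. I. Taylor, Analysis of the swimming of microscopic organisms. *Proc. Roy. Soc. London Ser. A* 209 (1951), 447–461.

[16] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67 (1936), 251–282.
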